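# Sensor Selection for Factored Markov Decision Processes with Nonnegative Rewards: A Doubly Exponential Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing sensors for a factored Markov Decision Process (fMDP), under a budget, to maximize the optimal infinite-horizon discounted return. Bhargav, Ghasemi and Sundaram showed that it is NP-hard to approximate within a factor polynomial in the number $n$ of state variables. We show that for nonnegative rewards the threshold is doubly exponential. Fix a rational discount factor $\gamma$ and let $\beta=(2-\gamma)/(1-\gamma)$. With $n$ binary variables, every sensor set, including the empty one, earns at least $\beta^{-2^n}$ times the optimum. If sensor noise may be correlated, then for each fixed $n\ge2$ it is NP-hard to improve this guarantee by any constant factor larger than $\beta^2$. For noiseless sensors, we prove hardness within $\beta^{-(1/e-\varepsilon)2^n}$ for models given by explicit tables, and within $\beta^{-2^{n-n^\varepsilon}}$ for dynamic Bayesian networks with at most three parents per variable. Planning is easy in all three families of hard instances. Finally, for independent subsystems with a fixed number (at least four) of states, coupled only by a nonnegative reward, the threshold is $n^{-\Theta(n)}$.

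## 1 Introduction

A factored Markov Decision Process describes a large controlled system through a collection of state variables, often with a dynamic Bayesian network (DBN) as its transition model [1]. In a robot team or a power network, these variables are visible only through sensors, and a budget limits the sensors that can be installed. Each choice of sensors defines a Partially Observable MDP (POMDP). The designer wants the choice whose POMDP has the largest optimal return.

Bhargav, Ghasemi and Sundaram [2] formulated this design-time problem as fMDP-SS. Their main theorem states that, unless $P=NP$, no polynomial-time algorithm approximates it within $n^{1-c}$ for any $c>1$. They also gave instances, with negative rewards, on which greedy selection is arbitrarily poor. These results leave open what fraction of the optimum can be guaranteed.

Related selection problems are also hard. Sensor selection for Kalman filtering has no constant-factor approximation unless $P=NP$ [3]. Krause and Guestrin [4] proved hardness results for optimizing value of information in graphical models. Chen and Waggoner [5] proved exponential query lower bounds for one-shot signal selection with unrestricted utilities. Decision problems for designing POMDP observations are studied in [6, 7]. To our knowledge, no matching upper and lower bounds were known for fMDP-SS.

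| Reference | Setting | NP-hard factor | Guaranteed factor |
|---|---|---|---|
| [2] | Independent subsystems, signed rewards | $n^{1-c}$ | none |
| Theorems 1(i), 4 | Tables, correlated noise | any constant $>\beta^{-(2^n-2)}$ | $\beta^{-2^n}$ |
| Theorems 1(ii), 4 | Tables, noiseless sensors | $\beta^{-(1/e-\varepsilon)2^n}$ | $\beta^{-2^n}$ |
| Theorems 2, 4 | Sparse DBN, one sensor per variable | $\beta^{-2^{n-n^\varepsilon}}$ | $\beta^{-2^n}$ |
| Theorems 3, 5 | Independent four-state subsystems | $n^{-n/20}$ | $n^{-O(n)}$ |

*Table 1. Approximability of fMDP-SS. Rows 2–5 assume nonnegative rewards and fixed $\gamma$, with $\beta=(2-\gamma)/(1-\gamma)$. Rows 2–4 have $n$ binary variables, and row 2 holds for each fixed $n\ge2$.*

**Contributions.** Firstly, for nonnegative rewards and arbitrary joint sensor noise, we determine the best polynomial-time approximation factor up to the constant $\beta^2$, assuming $P\ne NP$. For each fixed number $N\ge3$ of joint states, it lies between $\beta^{-N}$ and $\beta^{-(N-2)}$, and it is attained by installing no sensors. Second, we show that noiseless sensors retain a fraction $1/e-\varepsilon$ of this exponent. These two hardness results concern explicit tables, whose size is at least $N$. Third, we prove doubly exponential hardness for sparse DBNs, whose size is polynomial in $n$. In these three constructions an optimal policy for any sensor set can be found in polynomial time, so an oracle for these policies would not help. Finally, for independent four-state subsystems, the structure used in the reduction of [2], we raise the hardness factor to $n^{-n/20}$. For nonnegative rewards, this is tight up to the constant in the exponent.

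Several ingredients come from earlier work. As in [2], we reduce from covering problems and make the agent match its action to a hidden state. Lusena, Goldsmith and Mundhenk [8], in their study of policy approximation, restrict attention to nonnegative rewards, bound values from below by a single path, and amplify gaps by placing copies of a process in series. We use all three ideas. Additive secret sharing [9] and binary counters are standard tools. The main new steps are a bound on the gain from observing the state (Theorem 4) and a chain that attains it up to a constant factor (Lemma 1).

## 2 Problem Formulation

An fMDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,\mathcal T,\mathcal R,\gamma,b_0)$. The state space $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$ has $N$ elements, $\mathcal A$ is a finite action space, $\mathcal T(s'\mid s,a)$ is the transition function, $\mathcal R(s,a)$ is the reward, and $b_0$ is the initial distribution. Every action is available in every state. Unless stated otherwise, **rewards are nonnegative** and $\gamma\in(0,1)$ is a fixed rational number. We write

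$$H=\frac1{1-\gamma},\qquad \beta=1+H=\frac{2-\gamma}{1-\gamma}.$$

### 2.1 The Sensor Selection Problem

Let $\Omega=\{\omega_1,\dots,\omega_m\}$ be a set of sensors. At each time $t\ge0$, the vector of their readings is drawn afresh from a distribution that depends only on $s_t$. The coordinates of this vector may be correlated. The sensors are *noiseless* if each reading is a function of $s_t$.

With $\Gamma\subseteq\Omega$ installed, the agent chooses $a_t$ knowing the readings of $\Gamma$ up to time $t$ and, as in [2], all earlier actions and rewards. Let $V^*_\Gamma$ be the optimal value of $\mathbb E\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t)$ over such policies. Allowing randomized policies does not change this value. Let $V^{\rm full}$ be the optimal return when the state is observed. Then

$$V^*_\emptyset\le V^*_\Gamma\le V^{\rm full}.\tag{1}$$

**Problem 1 (fMDP-SS).** Given $\mathcal M$, $\Omega$, sensor costs $c_i\ge0$ and a budget $C$, maximize $V^*_\Gamma$ subject to $\sum_{\omega_i\in\Gamma}c_i\le C$.

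A *$\rho$-approximation* is an algorithm that always returns a feasible $\Gamma$ with $V^*_\Gamma\ge\rho\cdot\mathrm{OPT}$, where OPT is the maximum in Problem 1.

### 2.2 Classes of Instances

We distinguish three classes.

- In a *tabular* instance, transitions, rewards and the nonzero joint reading probabilities are listed explicitly. These are ordinary POMDPs. When $N=2^n$, writing states in binary gives an fMDP with $n$ binary variables.
- In a *sparse* instance, the $n$ state variables and the single action variable are binary. The transition function is a DBN in which each variable has at most three parents among the previous state and action variables. The reward depends on two variables, and sensor $\omega_i$ reads the $i$th variable exactly.
- In a *decoupled* instance, $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$, the initial distribution is a product, and $\mathcal T(s'\mid s,a)=\prod_i\mathcal T_i(s_i'\mid s_i,a_i)$. Sensor $\omega_i$ reads the $i$th variable exactly. The reward may depend on all the variables.

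**Remark 1.** With signed rewards, no positive factor is achievable unless $P=NP$, for an elementary reason. Take a set cover instance with sets $S_i$ and $u$ elements. At time 0, the agent either quits with return 0 or plays. If it plays, a uniform element $x$ and a fair bit are drawn, and $\omega_i$ displays the bit only when $x\in S_i$. The agent then guesses the bit once, earning $1$ if right and $-2u$ if wrong. The optimal return is $\gamma$ if $\Gamma$ is a cover and $0$ otherwise.

The same conclusion holds for the actuator selection problem of [2], even with nonnegative rewards. Let state $x\in\{1,\dots,u\}$ advance to $x+1$ exactly when an installed actuator $i$ with $x\in S_i$ is used, and stay put otherwise. Start at $1$ and reward only state $u+1$. The optimal return is positive exactly for covers. We therefore concentrate on sensors and nonnegative rewards.

## 3 Complexity and Approximability Analysis

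This section presents the hardness results. Proofs not given in the main text are in Appendix A.

### 3.1 Covering Problems

We use the following published results.

- **(F1)** Consider sets $S_1,\dots,S_m$ in a universe $\mathcal U$ of size $u$, and an integer $k$. For every $\delta>0$, it is NP-hard to distinguish the case where some $k$ sets cover $\mathcal U$ from the case where any $k$ sets cover at most a fraction $1-1/e+\delta$ of $\mathcal U$ [10, Section 5].
- **(F2)** Vertex cover is NP-complete on graphs of maximum degree three [11].
- **(F3)** For every $\delta>0$, it is NP-hard to distinguish $n$-vertex graphs with a vertex cover of size at most $(3/4+\delta)n$ from those whose vertex covers all have size at least $(7/8-\delta)n$ [12, proof of the $7/6$ bound for vertex cover].

### 3.2 Tabular Instances

We begin with a chain in which almost every state multiplies the benefit of observation by nearly $\beta$. A state can be skipped, which contributes $1$, or occupied for a random time, which contributes nearly $H$. An agent that sees the state collects the sum of these contributions. A blind agent must commit to one trajectory.

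*Example 1.* Fix integers $\ell\ge2$ and $B\ge1$ and a rational $\eta\in(0,1)$. Put

$$K=B\ell,\qquad\theta=\frac{\gamma\eta}2,\qquad h=\frac1{1-\gamma(1-\eta)}.$$

Note that $1+h\to\beta$ as $\eta\to0$.

*State space:* The states are $1,\dots,K$ and an absorbing state $\bot$. For $1\le b\le B$, *block* $b$ is $\{(b-1)\ell+1,\dots,b\ell\}$.

*Action space:* The actions are the residues modulo $\ell$. The *correct* action in state $i$ is $i\bmod\ell$.

*Transition function:* For $0\le i<K$, let $\hat\imath$ be the least multiple of $\ell$ greater than $i$, and define

$$P(i,j)=\begin{cases}\theta^{j-i}/\gamma&\text{if } i<j\le\hat\imath,\\ 1-\eta&\text{if } j=i\text{ and }\ell\nmid i,\\ 0&\text{otherwise.}\end{cases}$$

The entries with $j>i$ sum to at most $2\theta/\gamma=\eta$, so each row sums to at most one. In a state $1\le i<K$, the correct action leads to $j$ with probability $P(i,j)$, and to $\bot$ with the remaining probability. Incorrect actions, and all actions in state $K$, lead to $\bot$.

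*Reward function:* The correct action in state $K$ earns $1$. All other rewards are $0$.

*Initial distribution:* We set $b_0(j)=\gamma P(0,j)$ and put the remaining mass on $\bot$.

**Lemma 1.** *In Example 1, suppose that at each time a state in block $b$ is revealed with probability $p_b$, independently of the past, and that the agent otherwise sees a blank. Then the optimal return is*

$$\theta^K\prod_{b=1}^BW(p_b),$$

*where $W:[0,1]\to\mathbb R$ is continuous, depends only on $\ell,\eta,\gamma$, and satisfies*

$$W(0)=1,\qquad W(1)=(1+h)^{\ell-1}.$$

*For fixed $\ell,\eta$ and rational $p_b$, the optimal return and an optimal policy can be computed in polynomial time.*

We can now state the main hardness result.

**Theorem 1.** *Unless $P=NP$, the following hold for tabular instances with unit sensor costs and rewards in $\{0,1\}$.*

*(i) For every fixed $N\ge3$ and every constant $\rho>\beta^{-(N-2)}$, there is no polynomial-time $\rho$-approximation for instances with $N$ states and possibly correlated sensor noise.*

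*(ii) For every $\varepsilon\in(0,1/e)$, there is no polynomial-time $\beta^{-(1/e-\varepsilon)2^n}$-approximation for instances with noiseless sensors and $n$ binary variables, where $n$ is part of the input.*

*Both statements hold on families of instances in which $V^*_\Gamma$ and an optimal policy can be computed in polynomial time for every $\Gamma$.*

*Proof.* We reduce from (F1). Sensor $\omega_i$ corresponds to $S_i$, and the budget is $k$. Let $\mathrm{cov}(\Gamma)$ be the fraction of $\mathcal U$ covered by the sets corresponding to $\Gamma$. In each part we fix $\delta>0$ and show that, if $k$ sets cover $\mathcal U$, then every $\Gamma$ meeting the approximation guarantee has $\mathrm{cov}(\Gamma)>1-1/e+\delta$. Computing the coverage of the algorithm's output then decides (F1).

(i) Use Example 1 with $B=1$ and $\ell=N-1$. Since $\rho\beta^{N-2}>1$, we can fix $\eta$ with $\rho W(1)>1=W(0)$. By continuity, there is a constant integer $q\ge1$ such that

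$$W(p)<\rho W(1)\quad\text{for all }0\le p\le(2/3)^q.\tag{2}$$

Identify the states with $\mathbb Z_N$, with $\bot=0$. At each time, draw $x_1,\dots,x_q$ independently and uniformly from $\mathcal U$. Independently, draw *shares* $\xi_1,\dots,\xi_q\in\mathbb Z_N$ uniformly subject to $\xi_1+\dots+\xi_q=s_t$. Sensor $\omega_i$ reports $(x_1,\dots,x_q)$ and the pairs $(j,\xi_j)$ with $x_j\in S_i$. There are $u^qN^{q-1}$ equally likely outcomes per state, so the table has polynomial size.

With probability $p=\mathrm{cov}(\Gamma)^q$, all the $x_j$ are covered. The agent then sees every share and learns $s_t$. Otherwise it sees at most $q-1$ shares, which are independent and uniform whatever the state is. The readings are thus equivalent to those of Lemma 1, and

$$V^*_\Gamma=\theta^KW\big(\mathrm{cov}(\Gamma)^q\big).$$

If $k$ sets cover $\mathcal U$, then $\mathrm{OPT}=\theta^KW(1)$. By (2), a $\rho$-approximate solution has $\mathrm{cov}(\Gamma)>2/3$. This is the required conclusion with $\delta=1/e-1/3$.

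(ii) Fix small rationals $\eta>0$ and $\delta\in(0,1/e)$, and a large $\ell$, such that

$$(1+h)^{(1-1/\ell)(1-\delta)(1/e-\delta)}>\beta^{1/e-\varepsilon}.\tag{3}$$

Let $n$ be the least integer with $2^n\ge\ell u/\delta$. Use Example 1 with

$$B=u\left\lfloor\frac{2^n-1}{\ell u}\right\rfloor .$$

Then $(1-\delta)2^n\le2^n-\ell u\le K\le2^n-1$. Add unreachable absorbing states with zero reward to obtain exactly $2^n=O(u)$ states.

Label the blocks by elements of $\mathcal U$, using each element equally often. Sensor $\omega_i$ reports the state if it lies in a block whose label belongs to $S_i$, and reports a blank otherwise. Lemma 1 applies with $p_b=1$ for covered labels and $p_b=0$ for the others. It gives

$$V^*_\Gamma=\theta^K(1+h)^{(\ell-1)B\,\mathrm{cov}(\Gamma)}.$$

Suppose that $k$ sets cover $\mathcal U$ and that $\mathrm{cov}(\Gamma)\le1-1/e+\delta$. By (3),

$$\frac{V^*_\Gamma}{\mathrm{OPT}}\le(1+h)^{-(1-1/\ell)K(1/e-\delta)}<\beta^{-(1/e-\varepsilon)2^n},$$

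so $\Gamma$ does not meet the guarantee.

In both parts, the claim about planning follows from Lemma 1. ∎

The POMDP corollary in [2] is obtained by viewing a factored model as a POMDP with exponentially many states. Theorem 1 applies directly to POMDPs given by their tables.

### 3.3 Sparse Instances

We next show that a doubly exponential gap persists when the whole model has size polynomial in $n$. We need a clock that uses its variables efficiently.

**Lemma 2.** *Let $L\ge2$ be a power of two. There is a deterministic uncontrolled DBN with $L+2\log_2L+2$ binary variables, all initially zero and each with at most three parents, in which one variable $f$ satisfies $f(t)=1$ exactly when $t\ge T$, where*

$$T=L2^L+L+\log_2L.$$

*It can be constructed in time polynomial in $L$.*

**Theorem 2.** *Let $\varepsilon\in(0,1)$. Unless $P=NP$, there is no polynomial-time $\beta^{-2^{n-n^\varepsilon}}$-approximation for sparse instances with unit sensor costs and rewards in $\{0,1\}$. This holds on a family in which an optimal policy can be constructed in polynomial time for every $\Gamma$.*

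*Proof.* We reduce from (F2). Let $G$ have maximum degree three, vertex set $X$, and edges numbered $0,\dots,u-1$. The budget is the target cover size $k$.

*State space:* We use the clock of Lemma 2, with $L\ge3u$ chosen below. We add token variables $\tau_0,\dots,\tau_{3u-1}$, variables $z_i,\bar z_i$ for each edge $i$, and a variable $y_v$ for each vertex $v$. Initially $\tau_0=1$ and all other variables are zero. In total,

$$n=L+2\log_2L+2+5u+|X|.$$

*Transition function:* Let $a$ be the binary action. A prime denotes the next value, and token indices are taken modulo $3u$. Set

$$\tau'_{3i+1}=\tau_{3i},\qquad\tau'_{3i+2}=\tau_{3i+1},\qquad\tau'_{3i+3}=\tau_{3i+2}\wedge[a=\bar z_i],$$

$$z_i'=\tau_{3i}\wedge(\text{a fresh fair bit}),\qquad\bar z_i'=z_i,\qquad y_v'=\bigvee_{i\text{ incident to }v}z_i.$$

Every variable has at most three parents.

*Reward function:* The reward is $f\wedge\tau_0$.

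A single token moves around the ring, taking $3u$ steps per lap, until a wrong action destroys it. Suppose it is at position $3i$ at time $t$. A fair bit appears in $z_i$ at time $t+1$. At time $t+2$, it appears in $\bar z_i$ and in $y_v$ for the two endpoints $v$ of edge $i$. The token survives exactly when $a_{t+2}$ equals this bit.

Call edge $i$ *watched* if $\Gamma$ contains the sensor of at least one of these four variables. For a watched edge, the agent can copy the bit. For an unwatched edge, the bit is independent of the past and of everything the agent sees through time $t+2$. The token then survives with conditional probability $1/2$ under every policy.

If $\nu$ edges are unwatched, the token therefore completes $j$ laps with probability at most $2^{-\nu j}$. The policy that copies the watched bits, and otherwise plays $0$, attains this bound for all $j$. It is optimal, and

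$$V^*_\Gamma=\sum_{j\ge J}\gamma^{3uj}\,2^{-\nu j},\qquad J=\left\lceil\frac T{3u}\right\rceil\ge2^L.\tag{4}$$

If $G$ has a vertex cover of size at most $k$, the corresponding sensors achieve $\nu=0$. By (4), every set with $\nu\ge1$ then earns at most $2^{-2^L}\mathrm{OPT}$. Conversely, a feasible set with $\nu=0$ yields a vertex cover of size at most $k$: take $v$ for each sensor on $y_v$, and one endpoint of edge $i$ for each sensor on $z_i$ or $\bar z_i$.

Finally, choose a power of two $L\ge3u$, polynomially bounded in the size of $G$, with

$$L^\varepsilon>2\log_2L+2+5u+|X|+\log_2\log_2\beta.$$

Then $n-n^\varepsilon<L-\log_2\log_2\beta$, and so $\beta^{-2^{n-n^\varepsilon}}>2^{-2^L}$. An algorithm with the stated guarantee returns a set with $\nu=0$ exactly when $G$ has a vertex cover of size at most $k$. ∎

**Remark 2.** For fixed $\gamma$, the returns in (4) are very small. If $\gamma$ is part of the input, the same construction gives a constant additive gap. Take $\gamma=1-2^{-n}$. Since $3uJ\le4L2^L\le2^n$, a set with $\nu=0$ earns at least $\gamma^{2^n}\ge1/4$. Every other set earns at most $2^{1-2^L}$.

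### 3.4 Decoupled Instances

The reduction in [2] uses independent four-state subsystems coupled by a Boolean reward. For this structure we obtain the following bound. Here we make no claim that planning is easy.

**Theorem 3.** *Unless $P=NP$, there is no polynomial-time $n^{-n/20}$-approximation for decoupled instances with $n$ identical four-state subsystems, unit sensor costs, and a $\{0,1\}$-valued reward given by a Boolean formula.*

## 4 Guarantees for Greedy and Other Selections

We now give guarantees that complement the hardness results. They hold for every sensor set, and hence for the output of the greedy algorithm of [2].

**Theorem 4.** *For every instance with $N$ states and nonnegative rewards,*

$$V^{\rm full}\le(\beta^N-1)\,V^*_\emptyset.$$

*Consequently, every $\Gamma$ satisfies $V^*_\Gamma\ge\beta^{-N}\mathrm{OPT}$, whatever the actions, costs and sensor model are.*

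*Proof.* Let $\pi$ be an optimal stationary deterministic policy for the fully observed MDP. Number the states so that their optimal values satisfy $v_1\ge\dots\ge v_N\ge0$. Put $r_i=\mathcal R(i,\pi(i))$ and $M_{ij}=\gamma\,\mathcal T(j\mid i,\pi(i))$. Each row of $M$ sums to $\gamma$, so

$$v_i=r_i+\sum_jM_{ij}v_j\le r_i+\sum_{j<i}M_{ij}v_j+\gamma v_i.$$

Rearranging gives

$$v_i\le H\Big(r_i+\sum_{j<i}M_{ij}v_j\Big).$$

The right side involves only smaller indices, so repeated substitution terminates and yields

$$V^{\rm full}=\sum_ib_0(i)v_i\le\sum_{t=0}^{N-1}\ \sum_{i_0>i_1>\dots>i_t}H^{t+1}\,b_0(i_0)M_{i_0i_1}\cdots M_{i_{t-1}i_t}\,r_{i_t}.\tag{5}$$

Fix a sequence $i_0>\dots>i_t$. An agent without sensors can play $\pi(i_0),\dots,\pi(i_t)$ and then act arbitrarily. The trajectory $i_0,\dots,i_t$ contributes $b_0(i_0)M_{i_0i_1}\cdots M_{i_{t-1}i_t}r_{i_t}$ to its expected discounted reward at time $t$. All other contributions to its return are nonnegative, so this product is at most $V^*_\emptyset$.

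There are $\binom N{t+1}$ decreasing sequences of length $t+1$. Thus (5) gives

$$V^{\rm full}\le V^*_\emptyset\sum_{j=1}^N\binom NjH^j=(\beta^N-1)V^*_\emptyset.$$

The second claim follows from (1). ∎

When noise may be correlated and $P\ne NP$, no efficient algorithm has a better worst-case factor than the empty set.

**Corollary 1.** *Fix $N\ge3$. Let $\rho^*_N$ be the infimum of $V^*_\emptyset/V^{\rm full}$ over $N$-state models with rational data, nonnegative rewards and $V^{\rm full}>0$. Then*

$$\beta^{-N}\le\rho^*_N\le\beta^{-(N-2)}.$$

*On tabular $N$-state instances with nonnegative rewards and possibly correlated noise, selecting no sensors is a $\rho^*_N$-approximation. Unless $P=NP$, there is no polynomial-time $\rho$-approximation for any constant $\rho>\rho^*_N$.*

*Proof.* The lower bound is Theorem 4. The upper bound follows from Lemma 1 with $B=1$, $\ell=N-1$ and $\eta\to0$. The guarantee for the empty set follows from (1).

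Given $\rho>\rho^*_N$, fix a model with $V^*_\emptyset<\rho V^{\rm full}$, and let $r_{\max}$ be its largest reward. Equip it with the sensors from the proof of Theorem 1(i). A cover earns $V^{\rm full}$. If $\mathrm{cov}(\Gamma)\le2/3$, the probability that the sensors have revealed the state by time $t$ is at most $(t+1)(2/3)^q$. Until they do, an agent without sensors can simulate their readings. Hence

$$V^*_\Gamma\le V^*_\emptyset+r_{\max}(2/3)^q\sum_{t\ge0}(t+1)\gamma^t=V^*_\emptyset+r_{\max}H^2(2/3)^q.$$

For a large constant $q$, this is less than $\rho V^{\rm full}$. A $\rho$-approximation would therefore decide (F1). ∎

Decoupled instances admit a much better guarantee. Together with Theorem 3, the next result shows that their threshold is $n^{-\Theta(n)}$ for every fixed $d\ge4$, unless $P=NP$.

**Theorem 5.** *For every $d$ and $\gamma$ there is a constant $c$ with the following property. In every decoupled instance with $n\ge2$ subsystems, at most $d$ states per subsystem, and nonnegative rewards, every $\Gamma$ satisfies $V^*_\Gamma\ge n^{-cn}\,\mathrm{OPT}$.*

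## 5 Conclusions

For nonnegative rewards and a fixed discount factor, the approximation threshold of fMDP-SS is exponential in the number of joint states, and thus doubly exponential in the number of binary variables, unless $P=NP$. With correlated noise we located it within a factor $\beta^2$. A doubly exponential gap remains for noiseless sensors and for sparse DBNs, while independent four-state subsystems have threshold $n^{-\Theta(n)}$.

Two questions remain open. For noiseless tabular instances, our bounds place the constant in the exponent between $1/e$ and $1$. For sparse instances, we do not know whether the loss of $n^\varepsilon$ variables in Theorem 2 can be reduced to a constant.

## Appendix A: Theoretical Proofs

### A.1 Proof of Lemma 1

For each $0\le i<K$, all states $j$ with $P(i,j)>0$ lie in block $\hat\imath/\ell$, so they have different correct actions. If $s_t\ne\bot$, then all earlier actions were correct and all earlier rewards were zero. In that case $s_0,\dots,s_{t-1}$ can be recovered successively from $a_0,\dots,a_{t-1}$. If $s_t=\bot$, no further reward is possible.

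Telling the agent each state just after it acts therefore does not change the optimal return. A policy that uses this information can be implemented without it, by reconstructing past states on the assumption that $\bot$ has not been reached. With this information, the problem is a finite discounted MDP whose state consists of the previous state, previous action and current reading.

For $1\le i\le K$, let $U_i$ be the optimal return from time $t$ onward, given that the correct action is played in state $i$ at time $t$. Let $U_0$ be the optimal return from $b_0$. When the next state is revealed, the agent plays its correct action. After a blank, the agent can be correct for only one successor, which it chooses. Hence $U_K=1$ and, for $0\le i<K$ and $b=\hat\imath/\ell$,

$$U_i=p_b\sum_j\gamma P(i,j)U_j+(1-p_b)\max_j\gamma P(i,j)U_j.\tag{6}$$

The case $i=0$ uses $b_0(j)=\gamma P(0,j)$. The right side of (6) is a contraction, so the solution is unique.

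Within block $b$, put $p=p_b$ and substitute $U_{(b-1)\ell+i}=\theta^{\ell-i}w_iU_{b\ell}$ for $0\le i\le\ell$. Let $\lambda_0=0$ and $\lambda_i=\gamma(1-\eta)$ for $0<i<\ell$. Write $\Sigma_i=\sum_{j=i+1}^{\ell}w_j$ and $\mu_i=\max_{i<j\le\ell}w_j$. Then $w_\ell=1$, and (6) becomes

$$w_i=p(\lambda_iw_i+\Sigma_i)+(1-p)\max\{\lambda_iw_i,\mu_i\}.$$

The right side is the maximum of two affine functions of $w_i$ with slopes in $[0,1)$. Its fixed point is the larger of their fixed points:

$$w_i=\max\left\{\frac{p\Sigma_i}{1-\lambda_i},\ \frac{p\Sigma_i+(1-p)\mu_i}{1-p\lambda_i}\right\}.\tag{7}$$

Define $W(p)=w_0$. By (7) and backward induction, $W$ is continuous. Since $U_{(b-1)\ell}=\theta^\ell W(p_b)U_{b\ell}$, the product formula follows.

For $p=0$, equation (7) gives $w_i=\mu_i$, so all $w_i$ equal $1$. For $p=1$, it gives $w_i=h\Sigma_i$ for $0<i<\ell$, so $\Sigma_{i-1}=(1+h)\Sigma_i$. As $\Sigma_{\ell-1}=1$, we obtain $W(1)=\Sigma_0=(1+h)^{\ell-1}$.

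Finally, (7) computes all the $U_i$ exactly in polynomial time, and the maximizers in (6) specify an optimal policy. ∎

### A.2 Proof of Lemma 2

Write $L=2^\alpha$. We first build a pulse of period $L$. Take variables $x_j,\phi_j$ for $1\le j\le\alpha$, let $\phi_0$ denote the constant $1$, and set

$$x_j'=x_j\oplus\phi_{j-1},\qquad\phi_j'=x_j\wedge\phi_{j-1}.$$

Then $\phi_j$ equals one exactly one step after the second, fourth, sixth, … times at which $\phi_{j-1}$ does. By induction, $\phi_j=1$ exactly at the times $2^j+j-1+i2^j$ for integers $i\ge0$. In particular, $\phi_\alpha$ first fires at $t_0=L+\alpha-1$ and then fires every $L$ steps.

Add a register $g_0,\dots,g_{L-1}$, a carry $\kappa$ and the flag $f$, with

$$g_i'=g_{i+1}\quad(i<L-1),\qquad g_{L-1}'=g_0\oplus(\phi_\alpha\vee\kappa),$$

$$\kappa'=g_0\wedge(\phi_\alpha\vee\kappa),\qquad f'=f\vee(\phi_\alpha\wedge\kappa).$$

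These variables are all zero through time $t_0$. During the $L$ steps starting at a pulse, the register rotates once and is incremented by one, least significant bit first. At the next pulse, $\kappa$ holds the overflow bit.

Thus, for $0\le j<2^L$, the register holds $j$ and $\kappa=0$ at time $t_0+jL$. The first pulse with $\kappa=1$ occurs at $t_0+L2^L$. The flag turns on one step later, at time $T$, and stays on. ∎

### A.3 Proof of Theorem 3

Use (F3) with $\delta=0.005$. Given a graph $G$ on $n$ vertices, create one subsystem per vertex and set the budget to $\lfloor0.755n\rfloor$. We identify sensors with vertices.

Each subsystem has states $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ and actions $\mathsf A,\mathsf B$. It starts uniformly in $\{\mathsf A,\mathsf B\}$, and the states $\mathsf C,\mathsf D$ are absorbing. In state $\mathsf A$ or $\mathsf B$, the action that names the state leads to $\mathsf C$ with probability $1/n$, and otherwise to a uniform state in $\{\mathsf A,\mathsf B\}$. The other action leads to $\mathsf D$. The reward is

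$$\bigwedge_{\{i,j\}\in E(G)}\big([s_i=\mathsf C]\vee[s_j=\mathsf C]\big).$$

Suppose $G$ has a vertex cover within the budget. Install its sensors and always name the observed states. By time $n$, each observed subsystem has independently reached $\mathsf C$ with probability $1-(1-1/n)^n\ge1/2$. Hence

$$\mathrm{OPT}\ge(\gamma/2)^n.\tag{8}$$

Now fix any $\Gamma$ and any policy. Generate the process from independent uniform labels $X_{i,t}\in\{\mathsf A,\mathsf B\}$ and independent Bernoulli$(1/n)$ variables $Z_{i,t}$. Until it is absorbed, subsystem $i$ is in state $X_{i,t}$ at time $t$, and a matching action takes it to $\mathsf C$ when $Z_{i,t}=1$.

The labels $(X_{i,t})_{i\notin\Gamma}$ are jointly independent of the actions up to time $t$, the earlier labels and all the $Z$ variables. The indicators $[a_i(t)=X_{i,t}]$, for $i\notin\Gamma$ and $t\ge0$, are therefore independent fair bits, independent of the $Z$ variables. Subsystem $i$ reaches $\mathsf C$ exactly when its actions match through the first time that $Z_{i,t}=1$. For $i\notin\Gamma$ these events are independent, and each has probability at most

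$$\sum_{t\ge0}\frac{2^{-(t+1)}}n=\frac1n.$$

Let $\chi$ be the minimum size of a vertex cover of $G-\Gamma$. Any reward requires at least $\chi$ unobserved subsystems to reach $\mathsf C$. A union bound gives

$$V^*_\Gamma\le H2^nn^{-\chi}.\tag{9}$$

If (8) holds and $V^*_\Gamma\ge n^{-n/20}\mathrm{OPT}$, then (9) implies $\chi\le n/20+O(n/\log n)$. Add to $\Gamma$ the endpoints of a maximal matching of $G-\Gamma$. For feasible $\Gamma$, this gives a vertex cover of size at most

$$|\Gamma|+2\chi\le0.855n+O(n/\log n),$$

which is less than $0.87n$ for all large $n$. In the other case of (F3), no cover of size less than $0.87n$ exists. Graphs of bounded size can be solved directly, so the approximation algorithm would decide (F3). ∎

### A.4 Proof of Theorem 5

Put $D=d!$, $t_*=d^2D$ and $Q=t_*n$. A *walk* is a sequence of states of one subsystem, and its length is its number of steps.

A walk of length at least $t_*$ can be shortened by exactly $D$ steps by deleting closed subwalks. To see this, split its first $t_*$ steps into $dD$ windows of $d$ steps. Each window contains a closed subwalk of length between $1$ and $d$. Some length $j$ occurs in at least $D$ windows, and we delete $D/j$ of these subwalks.

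Fix a time $t$. Starting from $t$, subtract $D$ as long as the current value is at least $t_*$, and call the result $\bar t$. By the preceding paragraph, every joint trajectory of length $t$ has a *certificate*. This consists, for each subsystem $i$, of

- a walk $\sigma^i_0,\dots,\sigma^i_{\bar t}$ from its state at time $0$ to its state at time $t$, and
- $\bar t$ increasing times at which the subsystem makes the steps of this walk.

Since $\bar t+1\le t_*$, there are at most $d^Q(t+1)^Q$ certificates.

Given the past and the action, the subsystems move independently. Under any fully observed policy, the probability that the trajectory has a given certificate is therefore at most

$$w=\prod_{i=1}^n\Big(b_{0,i}(\sigma^i_0)\prod_{j=1}^{\bar t}\max_{a\in\mathcal A_i}\mathcal T_i(\sigma^i_j\mid\sigma^i_{j-1},a)\Big),$$

where $b_{0,i}$ is the initial distribution of subsystem $i$. On such a trajectory, the reward at time $t$ is at most $r=\max_a\mathcal R\big((\sigma^i_{\bar t})_{i=1}^n,a\big)$.

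All $n$ walks have the same length. An agent without sensors can thus play the maximizing local actions simultaneously for $\bar t$ steps, and then play an action attaining $r$. Because rewards are nonnegative, it earns at least $\gamma^{\bar t}wr$. Hence $wr\le\gamma^{-t_*}V^*_\emptyset$.

Summing over certificates and times, and using $(t+1)^Q\le Q!\binom{t+Q}Q$, we obtain

$$V^{\rm full}\le\gamma^{-t_*}d^Q\,V^*_\emptyset\sum_{t\ge0}\gamma^t(t+1)^Q\le\gamma^{-t_*}d^Q\,Q!\,H^{Q+1}\,V^*_\emptyset.$$

For fixed $d$ and $\gamma$ we have $Q=O(n)$, so the coefficient is at most $n^{cn}$ for a suitable constant $c$ and all $n\ge2$. The theorem follows from (1). ∎
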